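# Spurious cracks in the Ritz method with Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all limits of the Ritz-Lagrange method for the Dirichlet problem for the Poisson equation on a Lipschitz polygon. The trial functions are polynomials of degree $n$, the boundary weights are discontinuous piecewise polynomials of fixed degree on shrinking meshes, and no relation between their numbers is assumed. Every limit solves the Dirichlet problem on the polygon cut along finitely many cracks, possibly none, which lie on prolongations of its sides. The cracks are determined by an obstacle problem involving the limit distribution of the weights, and the eigenvalues converge to those of the cut polygon. For uniform meshes with $\theta n$ weights per unit length, the method converges correctly for all loads on the L-shaped union of three unit squares if and only if $\theta\le1/\pi$. For a square frame the threshold and the crack length are given by elliptic integrals, and convergence persists in a range where the inf-sup constant is exponentially small.

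## 1 Introduction

Trial functions in the Ritz method may violate the essential boundary conditions if the latter are restored by Lagrange multipliers. The device was already used in [2], and it was developed into a general method by Jovanovic and Koshkin [1]. In two dimensions one selects $N$ trial functions and $s$ boundary weight functions, and minimizes the functional over those combinations of the former that are orthogonal to the latter. It is proved in [1] that the exact solution is recovered when $N\to\infty$ first and $s\to\infty$ afterwards. The authors warn that the double sequence need not converge to it, and recommend taking $N\gg s$.

What, then, does the double sequence converge to? The one-dimensional examples of [1] suggest that there may be a definite answer. Their cosine trial functions impose a hidden boundary condition, and the method solves a different boundary value problem. We show that on polygons something similar happens even though the trial functions and the weights are both complete. The hidden condition now appears inside the domain, on segments whose lengths depend on the balance between the two systems.

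The standard analysis of this balance rests on the inf-sup condition [3, 4, 5]. It gives convergence when the weights are sufficiently coarse, but does not describe what happens otherwise. The opposite extreme, exact enforcement of the boundary condition, is elementary. A polynomial vanishing on a side vanishes on its whole line, which is harmless for convex polygons [6, Ch. IV] and a known difficulty for the others, see e.g. [7]. Wrong limits caused by excessive boundary constraints are also familiar from Babuška's plate paradox [8]. To our knowledge, the limits between the two extremes have not been determined.

The closest results belong to approximation theory. Lorentz [9] showed that polynomials of degree $n$, uniformly bounded on $[0,1]$ and having a zero of order $\theta n$ at the origin, tend to zero on $[0,\theta^2)$. The converse, due to Saff, Varga and von Golitschek, grew into the theory of approximation with varying weights [10, Ch. VI], [11]; see [12] for complex and multivariate versions. Our obstacle problem is modeled on this theory. It is also related to Rakhmanov's constrained equilibrium [13] and to envelopes with prescribed singularities [14]. These results do not apply directly, because our constraints prescribe moments rather than a common factor, act only on lines, and must be met while approximating in a Sobolev norm over a plane domain. Our main contribution is an approximation theorem for this situation, valid up to the exact tips of the cracks.

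Section 2 describes the method and two elementary examples. In Section 3 we define the cracks and show that the trial solutions vanish on them in the limit. In Section 4 we show that nothing else is lost, and identify the limit. Section 5 gives tests for the presence of cracks, and Section 6 computes thresholds and crack lengths in examples. The Conclusions summarize the results, and the proofs are in the Appendix.

## 2 Elementary examples

Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz polygon of diameter $D$, possibly with holes. The $d$ distinct lines containing its sides are called *side lines*. Given $f\in L_2(\Omega)$, the exact solution $\overline u$ minimizes
$$J(u)=\int_\Omega \tfrac12|\nabla u|^2+fu\,dxdy$$
on $\mathring W_2^1(\Omega)$, the closure of $C_c^\infty(\Omega)$ in $W_2^1(\Omega)$.

The trial functions are the polynomials of total degree at most $n$, so $N\sim n^2/2$. We let $n$ run through any infinite set of positive integers. For each $n$ the sides are partitioned into segments, called *cells*, whose maximal length tends to $0$. Fix $k\ge1$. The weights are the polynomials of degree less than $k$ on each cell, extended by zero, so there are $k$ weights per cell. Problem 4 of [1] uses such weights with $k=2$.

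Let $X_n$ be the space of real trial polynomials orthogonal on $\partial\Omega$ to all the weights. The trial solution $u_n$ is the minimizer of $J$ on $X_n$. Elements of $X_n$ have zero mean on $\partial\Omega$, so they satisfy the Poincaré-Friedrichs inequality with a constant independent of $n$. Hence $u_n$ exists, is unique and is bounded in $W_2^1(\Omega)$, even if the multipliers are not unique.

To show that $u_n$ converges to the minimizer of $J$ on a closed subspace $X\subset\mathring W_2^1(\Omega)$, it suffices to verify Mosco's conditions [15]:

1. Weak cluster points of bounded sequences $p_n\in X_n$ belong to $X$.
2. Every element of $X$ is the limit by norm of some $p_n\in X_n$.

Weak cluster points always vanish on $\partial\Omega$, because the traces are orthogonal to the step functions on shrinking cells.

**Problem 1.** Let $\Omega$ be convex, and let $\Pi$ be the product of affine functions defining the side lines. All polynomial multiples of $\Pi$ of degree at most $n$ belong to $X_n$. If $u\in C_c^\infty(\Omega)$, then $u/\Pi$ is smooth and can be approximated by polynomials in $C^1(\overline\Omega)$. Both conditions hold with $X=\mathring W_2^1(\Omega)$, so $u_n\to\overline u$ however many weights are used.

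**Problem 2.** Let $\Omega=(-1,1)^2\setminus[0,1]^2$, and put more than $n$ weights on each of the two re-entrant sides. A real polynomial orthogonal on a cell to all polynomials of degree less than $k$ has at least $k$ distinct zeros inside that cell. Therefore the elements of $X_n$ vanish identically on both coordinate axes. The previous argument now shows that the method solves the Dirichlet problem on three separate unit squares. This can happen with $s=O(n)$, so that $s/N\to0$.

It remains to see what happens with fewer than $n$ weights on a line, when counting zeros no longer forces anything.

## 3 Zeros and cracks

A bounded polynomial with too many zeros on a segment is exponentially small there, and the smallness can extend past the ends of the segment. To measure this we use the Siciak extremal function
$$V(Z)=\sup\Big\{\frac{\log|p(Z)|}{\deg p}\ :\ \deg p\ge1,\ \max_{\overline\Omega}|p|\le1\Big\},\qquad Z\in\mathbb C^2 .$$
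Since $\overline\Omega$ is a finite union of real triangles, $V$ is continuous, plurisubharmonic and nonnegative, vanishes exactly on $\overline\Omega$, and equals $\log^+|Z|+O(1)$ [16, Ch. 5]. It is uniformly continuous, because $V(Z+Z')\le V(Z)+\max_{\overline\Omega+Z'}V$.

Fix a side line $L$, take it for the $x$-axis, and identify it with $\mathbb R\subset\mathbb C$. Put $g(z)=V(z,0)$, so that $g(\bar z)=g(z)$. For an interval $I=[a,b]$ let $g_I$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. Its Riesz measure is
$$\mu_I=\frac1{2\pi}\Delta g_I=\frac{dx}{\pi\sqrt{(x-a)(b-x)}} .$$
If $I$ is the orthogonal projection of $\overline\Omega$ to $L$, and $I'$ is an interval in $L\cap\overline\Omega$, then the definition of $V$ gives
$$g_I\le g\le g_{I'}. \tag{1}$$

Place the mass $k/n$ at the midpoint of each cell lying on $L$. We say that the meshes *have a limit distribution* if, for each side line, these measures either converge weakly to a finite measure $\sigma=\sigma_L$ or have masses tending to infinity. The mass of $\sigma$ is denoted $|\sigma|$, and in the second case we write $|\sigma|=\infty$. Every sequence of meshes has a subsequence with a limit distribution. Define
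$$G(z)=\sup\{v(z)\ :\ v\text{ is subharmonic on }\mathbb C,\ \ v\le g,\ \ \Delta v\ge2\pi\sigma\}, \tag{2}$$
with $G\equiv-\infty$ if there are no such $v$. The *cracks* are
$$\Sigma_L=\overline{\{x\in L\cap\Omega: G(x)<0\}},\qquad \Sigma=\bigcup_L\Sigma_L .$$

Let $U(z)=\int\log|z-t|\,d\sigma(t)$. A subharmonic function below $g$ has Riesz mass at most $1$, so $G\equiv-\infty$ if $|\sigma|>1$. If $|\sigma|=1$, then $G=U+\text{const}$. This function is nonpositive and strictly concave on each component of $L\cap\Omega$, so it vanishes there at most once. In both cases the crack fills $L\cap\Omega$. The remaining case is described by the following lemma.

**Lemma 1.** *Let $|\sigma|<1$.*

*(a) $G=U+w$, where $w$ is continuous and subharmonic on $\mathbb C$, and harmonic on the open set $\{G<g\}$. Moreover, $G(\bar z)=G(z)$, and $G(z)\to\infty$ as $z\to\infty$.*

*(b) For every real $c$ the open set $O_c=\{\operatorname{Im}z>0,\ G(z)>c\}$ is connected.*

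*(c) The closure of each component of $\{x\in\mathbb R:G(x)<0\}$ meets $\operatorname{supp}\sigma$.*

By (c), a component of $L\cap\Omega$ contains at most two cracks, each reaching one of its ends. Thus $\Sigma$ is a finite union of segments attached to the boundary. The next lemma gives the first of Mosco's conditions.

**Lemma 2.** *Suppose the meshes have a limit distribution, and $p_n\in X_n$ are bounded in $W_2^1(\Omega)$. Then $p_n\to0$ exponentially fast on every compact subset of $\{x\in L:G(x)<0\}$, for each side line $L$. All weak cluster points of $p_n$ belong to $\mathring W_2^1(\Omega\setminus\Sigma)$.*

## 4 Completeness and convergence

The converse is harder. The equality $G=0$ on a segment only says that the zeros do not force exponential decay there. It does not by itself exclude slower decay, or a penalty term on the segment in the limit functional. Besides, the boundary equations prescribe moments, and having the right number of zeros does not satisfy them.

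We start from a polynomial of small degree $\varepsilon n$ that approximates a bump function, and correct its trace on $L$. The correction is obtained by cutting off a $k$-th primitive of the trace along contours in the complex plane, and restoring analyticity by solving a $\bar\partial$ equation. For the correction to be small, $G$ must exceed the growth exponent of the primitive along the contours. The next lemma provides such contours. Its point is that $\kappa$ does not depend on $\eta$.

**Lemma 3.** *Suppose $G=0$ on $[a-r,a+r]\subset L\cap\Omega$. There is $\kappa>0$ such that, for every $\eta>0$, the point $a$ can be joined to a point of $O_\kappa$ by a path lying, apart from $a$, in $O_{-\eta}\cap\{|z-a|<r\}$.*

The correction must then be extended from the line to the polygon.

**Lemma 4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $m$ is a positive integer, $F$ is entire and $|F|\le e^{mg}$ on $\mathbb C$, then $F(z)=Q(z,0)$ for a polynomial $Q$ of degree at most $m+1$ with $\|Q\|_{C^1(\overline\Omega)}\le C_\varepsilon e^{\varepsilon m}$.*

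These lemmas lead to the second of Mosco's conditions, and with it to our main result.

**Theorem 1.** *In the setting of Section 2, suppose the meshes have a limit distribution. Then every $u\in\mathring W_2^1(\Omega\setminus\Sigma)$ is the limit in $W_2^1(\Omega)$ of a sequence of polynomials from the spaces $X_n$.*

**Theorem 2.** *Under the same assumptions, for every $f\in L_2(\Omega)$ the trial solutions $u_n$ converge in $W_2^1(\Omega)$ to the minimizer of $J$ on $\mathring W_2^1(\Omega\setminus\Sigma)$. For each $j$, the $j$-th eigenvalue of the quotient $\int|\nabla u|^2/\int u^2$ on $X_n$ converges to the $j$-th Dirichlet eigenvalue of $\Omega\setminus\Sigma$. If $\Sigma=\varnothing$, then $u_n\to\overline u$ for all $f$. Otherwise the limit differs from $\overline u$ already for $f=1$.*

Since limit distributions exist along subsequences, this describes every cluster point of the double sequence as the degree grows and the cells shrink. The cracks do not depend on the load, and they depend on $k$ only through the count of the weights.

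## 5 Thresholds

The function $g$ is rarely known explicitly, but Eq. (1) often suffices to decide whether cracks appear.

**Theorem 3.** *Let $L$ be a side line with a finite limit distribution $\sigma$.*

*(a) If $\sigma\le\mu_I$, where $I$ is the orthogonal projection of $\overline\Omega$ to $L$, then $\Sigma_L=\varnothing$. In particular, this holds if $\sigma\le\frac{2}{\pi D}\,dx$.*

*(b) Let $0\in L$ be a re-entrant vertex, with the adjacent side to its right, and let $[-\ell_1,\ell_2]\subset L\cap\overline\Omega$ with $\ell_1,\ell_2>0$. If $\sigma\ge\theta\,dx$ on some interval $(0,r)$ and $\theta>1/(\pi\sqrt{\ell_1\ell_2})$, then $\Sigma_L$ contains a segment issuing from $0$.*

Sides whose lines miss $\Omega$ produce no cracks and may carry any number of weights. On the other sides, a limit density of at most $2n/(\pi D)$ weights per unit length is always safe.

## 6 Examples with exact answers

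In the following examples each side line that meets $\Omega$ has $I=I'=[-1,1]$ in Eq. (1), so $g=g_{[-1,1]}$. The conclusions then also hold for trial polynomials of degree at most $n$ in each variable, as used in [1]. Indeed, enlarging the trial space preserves Theorem 1. The traces on these lines still have degree at most $n$, so Eq. (A.1), on which Lemma 2 rests, is preserved too.

**Problem 3.** Take the L-shaped domain of Problem 2, with uniform meshes carrying $(\theta+o(1))n$ weights on each re-entrant side. Then $\sigma=\theta\,dx$ on $[0,1]$. The density of $\mu_{[-1,1]}$ attains its minimum $1/\pi$ at the corner, so the two parts of Theorem 3 match. *The method converges to the exact solution for all loads if and only if $\theta\le1/\pi$.* For piecewise linear weights on cells of length $h$ this reads $\lim nh\ge2\pi$.

If the domain is compressed vertically, the threshold on the horizontal side remains $1/\pi$ while $D\to2$. Hence the constant $2/\pi$ in Theorem 3(a) cannot be increased.

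For two symmetric distributions the obstacle problem can be solved explicitly. The first is a version of Lorentz's example.

**Lemma 5.** *Let $g=g_{[-1,1]}$, and let $\sigma$ be either $\theta\delta_0$ or $\theta\,dx$ on $[-\alpha,\alpha]$. Suppose $0<c<1$, $\operatorname{supp}\sigma\subset(-c,c)$ and*
$$\int\sqrt{\frac{1-t^2}{c^2-t^2}}\,d\sigma(t)=1. \tag{3}$$
*Then $\{x\in[-1,1]:G(x)<0\}=(-c,c)$.*

**Problem 4.** On the L-shaped domain it is natural to refine the mesh toward the corner. Let the nodes be $(j/m)^\gamma$, $0\le j\le m$, with $\gamma>1$ and $km/n\to\theta$. The density of $\sigma$ is $(\theta/\gamma)x^{1/\gamma-1}$, which tends to infinity at the corner. By Theorem 3(b), a crack appears for every $\theta>0$.

For a stronger refinement, put $(\theta+o(1))n$ weights in a shrinking neighborhood of the corner and $o(n)$ on the rest of the side. Then $\sigma=\theta\delta_0$, and for $0<\theta<1$ Eq. (3) gives $c=\theta$. *The crack has length exactly $\min(\theta,1)$.*

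By Lemma 1(c), all cracks in this domain start at the corner, and the two sides can be meshed independently. Therefore the limits of the method, over all sequences of shrinking meshes, are precisely the solutions on
$$\Omega\setminus\big([-c_1,0]\times\{0\}\ \cup\ \{0\}\times[-c_2,0]\big),\qquad 0\le c_1,c_2\le1 .$$

**Problem 5.** Let $\Omega=(-1,1)^2\setminus[-\alpha,\alpha]^2$ with $0<\alpha<1$, and use uniform meshes with $(\theta+o(1))n$ weights per unit length. For the line of an inner side, Eq. (3) becomes
$$2\theta\int_0^{\arcsin(\alpha/c)}\sqrt{1-c^2\sin^2\phi}\;d\phi=1. \tag{4}$$
As $c$ goes from $\alpha$ to $1$, the left side decreases strictly from $2\theta\,\mathbf E(\alpha)$ to $2\theta\alpha$. Here $\mathbf E(\alpha)$ is the complete elliptic integral of the second kind with modulus $\alpha$. Put
$$\theta_*=\frac1{2\,\mathbf E(\alpha)} .$$
For $\theta_*<\theta<1/(2\alpha)$, eight cracks of length $c-\alpha$ issue from the corners of the hole, where $c$ solves Eq. (4). For $\theta\ge1/(2\alpha)$ they cut the frame into eight rectangles. By Eq. (2) the cracks can only shrink when $\sigma$ decreases, and their length tends to $0$ as $\theta\downarrow\theta_*$. So there are none for $\theta\le\theta_*$, and $\theta_*$ is the exact threshold of convergence.

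Note that $\theta_*>1/\pi$. For instance, $\theta_*\approx0.341$ when $\alpha=\frac12$, and $\theta_*\to\frac12$ as $\alpha\to1$. However, the inf-sup constant
$$\nu_n=\min_{\lambda}\max_{\deg p\le n}\frac{\int_{\partial\Omega}\lambda p}{\|\lambda\|_{L_2(\partial\Omega)}\|p\|_{W_2^1(\Omega)}},$$
where $\lambda$ ranges over the span of the weights, is exponentially small for every $\theta>1/\pi$.

To see this, observe first that $G(0)<0$. Unless $G\equiv-\infty$, the function $g-G\ge0$ is superharmonic and not harmonic near $0$, hence positive there. Now let $T$ be a cell containing the midpoint $0$ of an inner side. If $\nu_n>0$, there is a trial polynomial $p$ of norm at most $1$ whose projection to the span of the weights is $\nu_n|T|^{-1/2}1_T$. It satisfies the boundary equations on all other cells, and the proof of Lemma 2 is unaffected by the loss of one cell. So $\nu_n\le|T|^{1/2}\max_T|p|$ decays exponentially. *For $1/\pi<\theta\le\theta_*$ the inf-sup constant is exponentially small, and the trial solutions still converge to the exact one for all loads.*

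## 7 Conclusions

We determined the limits of the Ritz-Lagrange method for the Poisson equation on Lipschitz polygons, with polynomial trial functions and discontinuous piecewise polynomial weights of fixed degree. The main observations are these.

- Whenever the shrinking meshes have a limit distribution, the trial solutions and the eigenvalues converge. Convergence of the computed values is therefore no evidence that the right problem is being solved.
- The only possible error in the limit is an additional Dirichlet condition on prolongations of the sides. Its location is given by Eq. (2).
- The condition $s/N\to0$ does not prevent this error. What matters is how the weights are distributed, relative to the degree, on the lines that cross the domain.
- Refining the boundary mesh toward a re-entrant corner can produce cracks where a uniform mesh with the same number of cells does not.
- Correct convergence can persist well after the inf-sup condition has failed.

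These statements concern exact arithmetic, and we have not estimated the rate of convergence of the trial solutions. The proofs use the locality of the weights and the straightness of the sides. They do not cover global weights, such as the cosines used for plates in [1], or curved boundaries.

## Appendix: Proofs

Besides elementary potential theory [17] we use the following three results. Integrals are with respect to Lebesgue measure.

**Compactness and the Hartogs lemma** [18, Theorems 3.2.12, 3.2.13]. A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L_{1,\rm loc}$ to a subharmonic function. If $v_n\to v$ in this sense, then $\limsup\max_K(v_n-\phi)\le\max_K(v-\phi)$ for compact $K$ and continuous $\phi$.

**Hörmander's estimate** [19, Theorem 4.4.2]. If $\Phi$ is subharmonic on $\mathbb C$ and $\int|\psi|^2e^{-2\Phi}<\infty$, then $\partial h/\partial\bar z=\psi$ has a solution with
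$$\int|h|^2e^{-2\Phi}(1+|z|^2)^{-2}\le\int|\psi|^2e^{-2\Phi}.$$

**The Ohsawa-Takegoshi theorem**, in the form given in [20]. If $\Phi$ is plurisubharmonic on $\mathbb C^2$, and $F$ is entire on $\mathbb C$ with the right side below finite, then $F(z)=Q(z,0)$ for an entire $Q$ with
$$\int_{\mathbb C^2}|Q|^2e^{-\Phi}(1+|z_2|^2)^{-2}\le C_0\int_{\mathbb C}|F|^2e^{-\Phi(z,0)},$$
where $C_0$ is an absolute constant.

**Proof of Lemma 1.** (a) The functions in Eq. (2) are $U+\tilde w$, where $\tilde w$ is subharmonic and $\tilde w\le g-U$. One such $\tilde w$ is $(1-|\sigma|)\log^+|z|-C$, which gives $G\to\infty$. The family of all $\tilde w$ is invariant under conjugation, and it is locally bounded above by the maximum principle on large discs. The upper semicontinuous regularization $w$ of its supremum satisfies $U+w\le g$ almost everywhere, hence everywhere. So $w$ is the largest member of the family.

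The obstacle $g-U$ is lower semicontinuous. If $w<g-U$ at a point, then a constant separates the two functions on a small closed disc around it. The Poisson modification of $w$ in this disc stays in the family, so $w$ is harmonic there. Consequently $w=g-U$ on $\operatorname{supp}\Delta w$. The restriction of $w$ to this set is finite and semicontinuous in both directions, so $w$ is continuous on $\mathbb C$ by the continuity principle [17, Theorem 3.1.3], applied locally. In particular, $G$ is continuous off $\operatorname{supp}\sigma$.

(b) Let $z_0\in O_c$ and $c<c'<G(z_0)$. Take $R>|z_0|$ such that $G>c$ for $|z|\ge R$. It suffices to join $z_0$ within $O_c$ to a point with $|z|\ge R$. For $\rho>0$ and $z=x+iy$ put
$$G_\rho(z)=w(z)+U\big(x+i(|y|+\rho)\big)=w(z)+\max\{U(z+i\rho),U(z-i\rho)\}.$$
This function is continuous, subharmonic, symmetric and not less than $G$. By the maximum principle, the component of $\{G_\rho>c'\}$ containing $z_0$ is unbounded. Follow a path in it from $z_0$ until it first reaches $|z|=R$, and reflect the parts below the real axis upward. On the resulting path
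$$G(z+i\rho)=G_\rho(z)+w(z+i\rho)-w(z)>c$$
if $\rho$ is small, by the uniform continuity of $w$ on bounded sets. The segment $[z_0,z_0+i\rho]$ followed by the shifted path gives the required connection.

(c) Let $(a,b)$ be a component with $[a,b]\cap\operatorname{supp}\sigma=\varnothing$. Then $G$ is continuous and nonnegative at $a$ and $b$. By (b), for any $\eta>0$ these points are the ends of a simple arc that otherwise lies in $O_{-\eta}$. The arc and its mirror image bound a domain whose closure meets $\mathbb R$ in $[a,b]$. On this closure $G$ is continuous, and it is harmonic wherever it is negative. The minimum principle gives $G\ge-\eta$ on $(a,b)$. Since $\eta$ is arbitrary, this is a contradiction. ∎

**Proof of Lemma 2.** Markov's inequality on triangles gives $\max_{\overline\Omega}|p_n|\le Cn^2\|p_n\|_{L_2}$. Hence
$$|p_n(z,0)|\le Cn^2e^{ng(z)},\qquad z\in\mathbb C. \tag{A.1}$$
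Put $v_n=\frac1n\log|p_n(\cdot,0)|$. Suppose that $\liminf\max_Kv_n\ge0$ along a subsequence, where $K\subset\{x\in L:G(x)<0\}$ is compact. Then a further subsequence converges in $L_{1,\rm loc}$ to a subharmonic $v\le g$. The trace of $p_n$ has at least $k$ zeros inside each cell, and the cells shrink. Therefore $|\sigma|\le1$ and $\Delta v\ge2\pi\sigma$, so $v\le G$. The Hartogs lemma gives $\limsup\max_Kv_n\le\max_Kv<0$, a contradiction.

It follows that a weak cluster point has zero trace on $\Sigma$ as well as on $\partial\Omega$. Such a function belongs to $\mathring W_2^1(\Omega\setminus\Sigma)$. Indeed, points have zero capacity, so after truncation it can be cut off near the finitely many vertices, tips and crossings with an arbitrarily small change in norm. Near every other point $\partial\Omega\cup\Sigma$ is a straight segment, and the usual characterization by traces applies on each side of it. ∎

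**Proof of Lemma 3.** Since $G$ vanishes on an interval of $L\cap\Omega$, we have $|\sigma|<1$ and Lemma 1 applies. Let $B^+$ be the open upper half of the disc $|z-a|<r$.

Suppose first that there are $z_j\in B^+$ with $z_j\to a$ and $G(z_j)=g(z_j)$. By Eq. (1), $G(z_j)\ge c\operatorname{Im}z_j$ with $c>0$. Let $\mathcal D_j$ be the component of $B^+\cap\{G>0\}$ containing $z_j$, and let $M_j=\sup_{\mathcal D_j}G$. On $\partial\mathcal D_j$ we have $G=0$ except on the semicircle. If $H$ is the harmonic measure of the semicircle in $B^+$, the maximum principle gives
$$c\operatorname{Im}z_j\le G(z_j)\le M_jH(z_j)\le CM_j\operatorname{Im}z_j .$$
Take $\kappa=c/(2C)$. Then every $\mathcal D_j$ meets $O_\kappa$. For large $j$ we have $G>-\eta$ on $[a,z_j]$, and this segment can be continued within $\mathcal D_j$ to $O_\kappa$.

Otherwise $G$ is harmonic in a smaller upper half-disc centered at $a$, and vanishes on its diameter. It is not identically zero in that half-disc. For if it were, the interior of $\{G=0\}$ in the upper half-plane would be nonempty. It is also relatively closed, since at its limit points $G=0<g$ and so $G$ is harmonic near them. Then $G$ would vanish on the whole half-plane, contrary to $G\to\infty$.

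By the reflection principle, $G(z)=c\operatorname{Im}(z-a)^j+O(|z-a|^{j+1})$ in the half-disc, with real $c\ne0$ and $j\ge1$. The case $j=1$, $c<0$ violates the submean inequality at $a$, because $G$ is symmetric. In all other cases $G>0$ on a short segment issuing from $a$ into $B^+$. This segment serves for every $\eta$. ∎

**Proof of Lemma 4.** Apply the Ohsawa-Takegoshi theorem with $\Phi=2mV+2\log(1+|Z|^2)$. It gives an entire extension with
$$\int_{\mathbb C^2}|Q|^2e^{-2mV}(1+|Z|^2)^{-4}\le\pi C_0 .$$
In particular, $|Q|^2(1+|Z|^2)^{-m-4}$ is integrable. The homogeneous parts of $Q$ are orthogonal with respect to radial weights, and a nonzero part of degree $j$ has finite integral only if $j<m+2$. So $\deg Q\le m+1$. Finally, $V\le\varepsilon$ on a fixed bounded complex neighborhood of $\overline\Omega$, and the Cauchy estimates there give the bound in $C^1(\overline\Omega)$. ∎

**Proof of Theorem 1.** Constants $C$ do not depend on $n$, and estimates are asserted for large $n$. We use the Landau polynomials
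$$\Lambda_mv(X)=\frac{m+1}{\pi D^2}\int v(\xi)\Big(1-\frac{|X-\xi|^2}{D^2}\Big)^m d\xi .$$
They have degree at most $2m$, and converge to $v$ in $C^1(\overline\Omega)$ for $v\in C_c^\infty(\Omega)$.

*Step 1. Localization.* The limits of sequences from $X_n$ form a closed subspace, and points have zero capacity. So it suffices to treat $u\in C_c^\infty(\Omega\setminus\Sigma)$ vanishing near the intersection points of the side lines. By a partition of unity we may assume that $u$ is supported in a closed disc $B_0$ of radius $r_0$ with the following property. The concentric closed disc of radius $3r_0$ lies in $\Omega\setminus\Sigma$ and meets no side line, except possibly one through its center. If it meets none, the argument of Problem 1 applies.

Otherwise take this line $L$ for the real axis and the center for the origin. Then $G=0$ on $[-3r_0,3r_0]$, and in particular $|\sigma|<1$. Let $\Pi$ now be the product of affine functions defining the other $d-1$ side lines, and put $\Pi_0(z)=\Pi(z,0)$. Let $Y\subset\mathbb R$ be the union of the sides lying on $L$ and the zeros of $\Pi_0$. It is compact and disjoint from $[-3r_0,3r_0]$.

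For a small $\varepsilon\in(0,\frac14)$ to be chosen, put
$$m=\lceil\varepsilon n\rceil,\qquad p_n=\Pi\,\Lambda_m(u/\Pi),\qquad p(z)=p_n(z,0).$$
Then $\deg p_n\le n$, $p_n\to u$ in $C^1(\overline\Omega)$, and $p_n$ vanishes on all side lines other than $L$. Also
$$|p|\le Cn\,e^{dg}\varphi^m,\qquad\text{where}\quad \varphi(z)=\max_{\xi\in B_0}\Big|1-\frac{(z-\xi_1)^2+\xi_2^2}{D^2}\Big| .$$
The function $\varphi$ is continuous and $\varphi\le Ce^{2g}$. Moreover, $\varphi<1$ on $E\setminus[-r_0,r_0]$, where $E=L\cap\overline\Omega=\{g=0\}$.

*Step 2. Choice of constants.* Put $a=-2r_0$ and $b=2r_0$. We choose, in this order:

- $r<r_0/2$ such that $\varphi<1$ on the closed discs of radius $r$ about $a$ and $b$;
- $\kappa>0$ that serves in Lemma 3 for both $a$ and $b$;
- $R>3r_0$ such that $Y\subset(-R,R)$ and $G>\kappa$ for $|z|\ge R$;
- a connected open neighborhood $\mathcal N\subset\mathbb C$ of $[-r_0,r_0]$ that misses the two discs and on which $g<\kappa$.

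Let $A(z)=\frac1{(k-1)!}\int_a^z(z-t)^{k-1}p(t)\,dt$, so that $A^{(k)}=p$. If $\varepsilon$ is small, and then $\delta>0$ is small, we have
$$|p|\le e^{n(g/2-\delta)}\quad\text{on }\mathbb C\setminus\mathcal N, \tag{A.2}$$
$$|A|\le e^{-7\delta n}\ \text{ for }|z-a|\le r,\qquad |A|\le e^{(\kappa-6\delta)n}\ \text{ for }|z|\le R+1. \tag{A.3}$$
To verify Eq. (A.2), note that $\varphi$ is bounded by a constant less than $1$ on a bounded neighborhood of the compact set $E\setminus\mathcal N$. On the rest of $\mathbb C\setminus\mathcal N$ the function $g$ has a positive lower bound, so $\log\varphi\le C'g$ there, and it suffices to take $\varepsilon C'<\frac14$. The first bound in Eq. (A.3) follows from the choice of $r$. The second holds once $\varepsilon\log\varphi\le\kappa/2$ for $|z|\le R+1$. We fix $\varepsilon$ and $\delta$ so that Eq. (A.3) also holds with $b$ in place of $a$.

*Step 3. The contour.* The set
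$$\mathcal O=\Big(\{|z-a|<r,\ G>-\delta\}\cup\{|z|<R+1,\ G>\kappa\}\Big)\setminus Y$$
is open, symmetric and disjoint from $\mathcal N$. By Eq. (A.3),
$$|A|\le e^{n(G-6\delta)}\quad\text{on }\mathcal O. \tag{A.4}$$
Join $a$ to $O_\kappa$ by Lemma 3 with $\eta=\delta$. Using Lemma 1(b), continue within $O_\kappa$ until the circle $|z|=R$ is first reached, and then follow its upper half to the point $R$. This path contains a simple arc from $a$ to $R$. Together with its mirror image, the arc forms a Jordan curve in $\mathcal O$ whose interior meets $\mathbb R$ exactly in $(a,R)$.

Mollify the indicator function of the interior. This gives a smooth $\chi$ with $0\le\chi\le1$ that equals the indicator outside a compact neighborhood $K\subset\mathcal O$ of the curve.

*Step 4. Restoring analyticity.* Let
$$\omega_n(z)=\Pi_0(z)^{k+1}\prod_t(z-t)^k,\qquad \Phi_n=\log|\omega_n|+(1-\tau)\,n\,w,$$
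where $t$ runs once through the endpoints of the cells on $L$, $w$ is from Lemma 1, and $0<\tau<1$. The zeros of $\omega_n$ lie in $Y$, and their counting measures divided by $n$ converge to $\sigma$. Hence $\Phi_n/n$ converges to $(1-\tau)G+\tau U$, both in $L_{1,\rm loc}$ and uniformly on $K$. For $|z|\ge 2R+D$ the difference is at most $o(1)\,g(z)$. Since $U\le|\sigma|g+C$,
$$(1-\tau)G+\tau U\le\big(1-\tau(1-|\sigma|)\big)g+C\tau .$$
Fix $\tau$ small, and then $\beta\in(\frac12,1)$ close to $1$. Using the Hartogs lemma on $|z|\le 2R+D$, we obtain
$$\Phi_n\ge n(G-\delta)\ \text{ on }K,\qquad \Phi_n\le n(\beta g+\delta)\ \text{ on }\mathbb C,\qquad (1-\beta)g\le\delta\ \text{ on }\mathcal O. \tag{A.5}$$

By Hörmander's estimate and Eqs. (A.4), (A.5), there is $h$ with $\partial h/\partial\bar z=A\,\partial\chi/\partial\bar z$ and
$$\int|h|^2e^{-2\Phi_n}(1+|z|^2)^{-2}\le Ce^{-10\delta n}.$$
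The function $\chi A-h$ is entire, and $h$ is holomorphic off $K$. Near $Y$ the quotient $h/\omega_n$ is square integrable, so it is holomorphic there too. Put $q_a=(\chi A-h)^{(k)}$. We claim that
$$|q_a(z)-\chi(z)p(z)|\le C(1+|z|^2)\,e^{n(\beta g(z)-3\delta)},\qquad z\in\mathbb C. \tag{A.6}$$

Fix $\rho>0$ such that $g$ oscillates by at most $\delta$ on discs of radius $\rho$, and every such disc meeting $K$ lies in $\mathcal O$. By Eq. (A.5), the $L_2$ norm of $h$ on the disc of radius $\rho$ about $z$ is bounded by the right side of Eq. (A.6). If this disc misses $K$, then $\chi$ is constant on it and $q_a-\chi p=-h^{(k)}$, so the Cauchy estimate gives the claim. If it meets $K$, then $|A|\le e^{n(\beta g(z)-4\delta)}$ on it by Eqs. (A.4), (A.5). The Cauchy estimates for the entire functions $\chi A-h$ and $A$ then bound $q_a(z)$ and $p(z)$ separately. This proves Eq. (A.6).

*Step 5. The boundary equations.* Write $\chi_a,h_a$ for the functions just constructed. Repeat Steps 3 and 4 with $b$ in place of $a$ to get $\chi_b,h_b,q_b$, and let $\beta$ be the larger of its two values. Put $q=q_a-q_b$.

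Near $Y$ the functions $\chi_a$ and $\chi_b$ are equal and locally constant. Therefore $q=(h_b-h_a)^{(k)}$ there, and $h_b-h_a$ is divisible by $\omega_n$. In particular, $h_b-h_a$ has zeros of order at least $k$ at both ends of each cell on $L$. Integrating by parts $k$ times, we see that $q$ is orthogonal to all the weights on $L$. At a zero of $\Pi_0$ of order $j$, the function $q$ vanishes to order at least $(k+1)j-k\ge j$. Hence $F=(q-p)/\Pi_0$ is entire.

On $\mathcal N$ we have $\chi_a=1$ and $\chi_b=0$. From
$$q-p=(q_a-\chi_ap)-(q_b-\chi_bp)-(1-\chi_a+\chi_b)\,p$$
and Eqs. (A.2), (A.6), it follows that $|q-p|\le C(1+|z|^2)e^{n(\beta g-\delta)}$ on $\mathbb C$. Surround the zeros of $\Pi_0$ by fixed disjoint closed discs on which $g$ oscillates by at most $\delta/2$. Outside them $|\Pi_0|$ has a positive lower bound, and inside them the maximum principle applies to $F$. Since $1+|z|^2\le Ce^{2g}$ and $\beta n+2\le n-d$, we get
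$$|F|\le Ce^{-\delta n/2}e^{(n-d)g}\quad\text{on }\mathbb C .$$

By Lemma 4, $F$ extends to a polynomial $Q$ of degree at most $n-d+1$ with $\|Q\|_{C^1(\overline\Omega)}\le Ce^{-\delta n/4}$. The polynomial $p_n+\Pi Q$ has degree at most $n$, has trace $q$ on $L$, and vanishes on the other side lines. Its real part belongs to $X_n$ and converges to $u$ in $C^1(\overline\Omega)$. ∎

**Proof of Theorem 2.** Let $u_\Sigma$ minimize $J$ on $X=\mathring W_2^1(\Omega\setminus\Sigma)$. Theorem 1 gives $\limsup J(u_n)\le J(u_\Sigma)$. Every weak cluster point of the bounded sequence $u_n$ lies in $X$ by Lemma 2, and so equals $u_\Sigma$ by the weak lower semicontinuity of $J$. Thus $u_n\to u_\Sigma$ weakly and $J(u_n)\to J(u_\Sigma)$. The Dirichlet integrals then converge, which gives convergence by norm.

Let $\lambda_{j,n}$ and $\lambda_j$ be the eigenvalues on $X_n$ and $X$. Approximating the first $j$ eigenfunctions in $X$ by Theorem 1, we get $\limsup\lambda_{j,n}\le\lambda_j$ from the min-max principle. Next, take a subsequence realizing $\liminf\lambda_{j,n}$. Along a further subsequence the first $j$ discrete eigenfunctions, orthonormal in $L_2$, converge weakly in $W_2^1$ and strongly in $L_2$. By Lemma 2 their limits span a $j$-dimensional subspace of $X$, on which the quotient is at most $\liminf\lambda_{j,n}$. Hence $\lambda_j\le\liminf\lambda_{j,n}$.

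Finally, for $f=1$ we have $\overline u<0$ in $\Omega$ by the maximum principle. If $\Sigma\ne\varnothing$, then $u_\Sigma$ has zero trace on a segment inside $\Omega$, so $u_\Sigma\ne\overline u$. ∎

**Proof of Theorem 3.** (a) By Eq. (1) and the assumption, $g_I$ is admissible in Eq. (2). So $G\ge g_I\ge0$. The density of $\mu_I$ is at least $2/(\pi|I|)\ge2/(\pi D)$.

(b) We may assume $|\sigma|<1$. Put $I'=[-\ell_1,\ell_2]$ and $\psi=g_{I'}-G\ge0$. Decrease $r$ so that the density of $\mu_{I'}$ is less than $\theta$ on $(0,r)$. Then $\psi$ is superharmonic and not harmonic in the slit disc $\{|z|<r\}\setminus(-r,0]$, so it is positive there.

The map $\zeta=\sqrt z$ takes the slit disc to a half-disc. There a positive superharmonic function dominates a positive multiple of a Green function away from its pole, and the Green function is at least a positive multiple of $\operatorname{Re}\zeta$ near $\zeta=0$. Thus $\psi\ge c\operatorname{Re}\sqrt z$ near $0$, with $c>0$. Also $g_{I'}(z)\le C|z|$ near $0$. The submean inequality on the circle $|z|=\rho$ gives
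$$G(0)\le C\rho-\frac{2c}\pi\sqrt\rho<0$$
for small $\rho$. By upper semicontinuity $G<0$ near $0$. The points of $L$ just to the left of the re-entrant vertex lie in $\Omega$, so they belong to $\Sigma_L$. ∎

**Proof of Lemma 5.** Let $K=[-1,-c]\cup[c,1]$ and
$$S(z)=\sqrt{\frac{z^2-c^2}{z^2-1}},\qquad F(z)=S(z)\int\frac{d\sigma(t)}{S(t)(z-t)} .$$
The root is the principal one, so $S$ is holomorphic off $K$, positive on $(-c,c)$ and equal to $1$ at infinity. On $(c,1)$ the integral is positive and the upper boundary value of $S$ is $-i|S|$. By symmetry, $F(x+i0)$ is a negative multiple of $i$ on the interiors of both intervals of $K$. Let $\mu$ be the even positive measure on $K$ with density $-\operatorname{Im}F(x+i0)/\pi$.

The function $F(z)-\int d\sigma(t)/(z-t)$ is holomorphic off $K$, vanishes at infinity, and has at worst inverse square root singularities at the endpoints. By Cauchy's formula it equals $\int d\mu(t)/(z-t)$. By Eq. (3) we have $zF(z)\to1$, so $\sigma+\mu$ has mass $1$. Put
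$$v(z)=\int\log|z-t|\,d(\sigma+\mu)(t)+\text{const}.$$
Along the real axis $v'=\operatorname{Re}F(x+i0)$, which vanishes in the interior of $K$. Since $v$ is even and continuous near $K$, the constant can be chosen so that $v=0$ on $K$.

We show that $v$ increases strictly on $(0,c)$. For $\sigma=\theta\delta_0$ this is clear, because $F>0$ there. In the other case write $d\sigma/S=\rho(t)\,dt/\sqrt{c^2-t^2}$, where $\rho(t)=\theta\sqrt{1-t^2}\,1_{[-\alpha,\alpha]}(t)$ is nonincreasing in $|t|$. Using the evenness of $\rho$ and the identity
$$\text{p.v.}\int_{-c}^c\frac{dt}{(x-t)\sqrt{c^2-t^2}}=0,\qquad |x|<c,$$
we find for $0<x<c$, $x\ne\alpha$, that
$$v'(x)=xS(x)\int_{-c}^c\frac{\rho(t)-\rho(x)}{x^2-t^2}\,\frac{dt}{\sqrt{c^2-t^2}}>0 .$$

Thus $v<0$ on $(-c,c)$. The maximum principle outside $[-1,1]$ gives $v\le g$, so $v$ is admissible in Eq. (2). If $\tilde v$ is any other admissible function, then $(\tilde v-U)-(v-U)$ is subharmonic off $K$, bounded above, and has nonpositive upper limits on $K$. Therefore $\tilde v\le v$, and $G=v$. ∎
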